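# A Short Proof of the Two-Level Convergence Bound for Weighted Multigrid Reduction in Time

Claude

*Autonomous unpublished manuscript*

**Summary.** Multigrid reduction in time (MGRIT) replaces sequential time-stepping with a parallel iteration, which can be accelerated by weighting its relaxation step. Sugiyama, Schroder, Southworth, and Friedhoff bounded the two-level error propagator of the weighted method at coarse time points. Their theorem concerns linear, time-independent time-steppers with a common eigenbasis and eigenvalues in the open unit disk, and their proof cites a result on singular values of Toeplitz matrices. Here we prove the full theorem from a difference-of-squares identity and the triangle inequality. The idea is to expand the relaxation polynomial in a basis where the triangle inequality gives exactly the required constant. The same step evaluates the maximum over frequencies in the bound, which previously took a separate calculation.

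**Keywords:** parallel-in-time, MGRIT, weighted relaxation, two-level convergence, Möbius transformation

## 1 Introduction

Once spatial parallelism is exhausted, the cost of a time-dependent simulation is governed by the number of time-steps taken in sequence. Parareal [1] and multigrid reduction in time (MGRIT) [2] shorten this sequence by pairing concurrent work on a fine time-grid with a cheap solve on a coarse one. Sugiyama, Schroder, Southworth, and Friedhoff [3] added a weight to the relaxation in MGRIT. Their main theoretical result [3, Theorem 1] is a two-level bound that shows how the weight affects convergence.

For unweighted relaxation, Dobrev et al. [4] obtained two-level bounds from row and column sums. Southworth [5] proved tight bounds, an analysis simplified in [6], and De Sterck et al. [7] reached consistent estimates by local Fourier analysis. With a weight, row and column sums no longer give the right constant (see Section 3.2). The proof in [3] therefore computes the entries of the error propagator, sums their generating function, and cites a Toeplitz norm inequality [8, 9]. The usual proof of that inequality passes to a multiplication operator on a function space and uses Parseval's identity; see [10, Section 3] for the triangular case. The resulting maximum over frequencies is then evaluated in [3, Section S1] by differentiation and computer algebra.

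In this work, we replace these steps with one splitting of a degree-one polynomial. The proof needs no matrix entries, infinite series, Fourier analysis, or calculus, and it invokes no outside theorem. Its one tool, identity (6) below, is classical. It shows that a disk automorphism maps contractions to contractions, a fact used by von Neumann [11] in proving his inequality. Contractivity of Möbius functions of operators is also studied, by a similar expansion of squares, in [12]. Our contribution is the observation that, after the splitting, this identity gives both the weighted MGRIT bound and a two-term formula for it.

Section 2 describes the method and contains the whole proof. Section 3 checks that the bound is asymptotically attained and compares it with earlier estimates. Appendix A, which is not needed for the theorem, treats a second weighted sweep.

## 2 MGRIT with Weighted Relaxation

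### 2.1 The two-level method

Consider the linear one-step scheme $\mathbf u_0=\mathbf g_0$, $\mathbf u_j=\Phi\mathbf u_{j-1}+\mathbf g_j$, with $\Phi$ of size $N_x\times N_x$. Every $m$th time point is a C-point, and the others are F-points. Let $N_T$ be the number of C-points, and let $L$ be the shift on $\mathbb C^{N_T}$,

$$L(w_0,\dots,w_{N_T-1})^T=(0,w_0,\dots,w_{N_T-2})^T.$$

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. The matrix $L$ is nilpotent and $\|L\|\le 1$.

Eliminating the F-points leaves a system $A_\triangle\mathbf u_\triangle=\mathbf g_\triangle$. Replacing $\Phi^m$ by a coarse time-stepper $\Phi_\triangle$ gives an approximation $B_\triangle$ to $A_\triangle$, where

$$A_\triangle=I-L\otimes\Phi^m,\qquad B_\triangle=I-L\otimes\Phi_\triangle .$$

At C-points, FCF-relaxation with weight $\omega_C$ adds $\omega_C(\mathbf g_\triangle-A_\triangle\mathbf u_\triangle)$ to the iterate. The coarse-grid correction then adds $B_\triangle^{-1}$ times the new residual. The C-point error propagator, which is the operator bounded in [3], is thus

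$$E^{FCF}_{\triangle,\omega_C}=(I-B_\triangle^{-1}A_\triangle)(I-\omega_CA_\triangle). \tag{1}$$

### 2.2 Convergence estimate

#### 2.2.1 Error propagator for one eigenvector

We begin with the standard decoupling [4, 5]. Suppose that the columns $v_\gamma$ of an invertible matrix $U$ satisfy $\Phi v_\gamma=\lambda_\gamma v_\gamma$ and $\Phi_\triangle v_\gamma=\mu_\gamma v_\gamma$, with $|\mu_\gamma|<1$. Set $\widetilde U=I\otimes U$. An error $\mathbf e=\sum_\gamma e_\gamma\otimes v_\gamma$ is measured by

$$\|\mathbf e\|^2_{(\widetilde U\widetilde U^*)^{-1}}=\|\widetilde U^{-1}\mathbf e\|^2=\sum_\gamma\|e_\gamma\|^2 .$$

On the component $e_\gamma$, the operators $A_\triangle$ and $B_\triangle$ act as $I-\lambda_\gamma^mL$ and $I-\mu_\gamma L$. Since $I-B_\triangle^{-1}A_\triangle=B_\triangle^{-1}(B_\triangle-A_\triangle)$ and functions of $L$ commute, (1) acts on this component as

$$E_\gamma=(\lambda_\gamma^m-\mu_\gamma)\,L\,\big[(1-\omega_C)I+\omega_C\lambda_\gamma^mL\big](I-\mu_\gamma L)^{-1}. \tag{2}$$

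Consequently,

$$\|E^{FCF}_{\triangle,\omega_C}\|_{(\widetilde U\widetilde U^*)^{-1}}=\max_\gamma\|E_\gamma\|. \tag{3}$$

#### 2.2.2 Splitting the relaxation polynomial

Fix $\gamma$, and write $\lambda,\mu,\omega$ for $\lambda_\gamma,\mu_\gamma,\omega_C$. Expand the relaxation polynomial in the basis $\{1-\mu z,\ z-\bar\mu\}$. Comparing coefficients gives

$$1-\omega+\omega\lambda^mz=p\,(1-\mu z)+q\,(z-\bar\mu),\qquad
p=\frac{1-\omega+\omega\lambda^m\bar\mu}{1-|\mu|^2},\quad
q=\frac{(1-\omega)\mu+\omega\lambda^m}{1-|\mu|^2}. \tag{4}$$

Given $e\in\mathbb C^{N_T}$, let $w=(I-\mu L)^{-1}e$, so that $e=w-\mu Lw$. By (2) and (4),

$$E_\gamma e=(\lambda^m-\mu)\,L\,\big[p\,e+q\,(Lw-\bar\mu w)\big]. \tag{5}$$

Any two vectors $w,y$ satisfy

$$\|w-\mu y\|^2-\|y-\bar\mu w\|^2=(1-|\mu|^2)\big(\|w\|^2-\|y\|^2\big), \tag{6}$$

because both squares on the left have the cross term $-2\operatorname{Re}(\mu\,w^*y)$. For $y=Lw$ the right side is nonnegative, so $\|Lw-\bar\mu w\|\le\|e\|$. The triangle inequality in (5) now yields

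$$\|E_\gamma\|\le|\lambda^m-\mu|\,(|p|+|q|). \tag{7}$$

It remains to recognize this constant as the one in [3].

**Theorem 1** (the bound of [3], with a closed form). *Let $\Phi$ and $\Phi_\triangle$ have a common basis of eigenvectors, with eigenvalues $\lambda_\gamma$ and $\mu_\gamma$, and suppose $|\mu_\gamma|<1$ for every $\gamma$. Then, for every $N_T\ge1$ and every weight $\omega_C$,*

$$\|E^{FCF}_{\triangle,\omega_C}\|_{(\widetilde U\widetilde U^*)^{-1}}\le\max_\gamma\varphi_\gamma,\qquad
\varphi_\gamma:=\max_{x\in[0,2\pi]}\frac{|\lambda_\gamma^m-\mu_\gamma|}{|1-e^{ix}\mu_\gamma|}\,\big|1-\omega_C+e^{ix}\omega_C\lambda_\gamma^m\big|. \tag{8}$$

*Moreover,*

$$\varphi_\gamma=\frac{|\lambda_\gamma^m-\mu_\gamma|}{1-|\mu_\gamma|^2}\Big(\big|1-\omega_C+\omega_C\lambda_\gamma^m\bar\mu_\gamma\big|+\big|(1-\omega_C)\mu_\gamma+\omega_C\lambda_\gamma^m\big|\Big). \tag{9}$$

*Proof.* By (4),

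$$\frac{1-\omega+\omega\lambda^mz}{1-\mu z}=p+q\zeta,\qquad\text{where}\quad\zeta=\frac{z-\bar\mu}{1-\mu z}.$$

If $|z|=1$, then $|\zeta|=1$, by (6) with the scalars $w=1$ and $y=z$. The inverse map $z=(\zeta+\bar\mu)/(1+\mu\zeta)$ has the same form with $-\mu$ in place of $\mu$. Hence $\zeta$ covers the whole unit circle as $z$ does, and

$$\varphi_\gamma=|\lambda^m-\mu|\max_{|\zeta|=1}|p+q\zeta|=|\lambda^m-\mu|\,(|p|+|q|).$$

This is (9). Together with (3) and (7), it gives (8). ∎

**Remark 1.** The statement in [3] also assumes $|\lambda_\gamma|<1$, which is not needed here. As in [3], the eigenvalues may be complex and $U$ need not be unitary.

**Remark 2.** The splitting has a geometric meaning. As $z$ runs over the unit circle, $(1-\omega+\omega\lambda^mz)/(1-\mu z)$ traces the circle with center $p$ and radius $|q|$. Its greatest distance from the origin is $|p|+|q|$, which is why the triangle inequality gives the right constant.

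## 3 Checking the Convergence Bound

### 3.1 Asymptotic tightness

The asymptotic tightness of (8), noted in [3], can be checked with one test vector. Keep the assumptions of Theorem 1, fix $\gamma$, and let $N_T\ge3$. Let $z=e^{ix}$ attain the maximum defining $\varphi_\gamma$, and put

$$w_k=z^{-k}\quad(0\le k<N_T),\qquad e=(I-\mu L)w,\qquad d=|1-\mu z|\ge1-|\mu|.$$

Then $(L^jw)_k=z^jw_k$ for $k\ge j$. It follows that $\|e\|^2=1+(N_T-1)d^2$ and, by (2), that $|(E_\gamma e)_k|=\varphi_\gamma d$ for $k\ge2$. Therefore

$$\varphi_\gamma\sqrt{\frac{N_T-2}{N_T-1+(1-|\mu_\gamma|)^{-2}}}\;\le\;\|E_\gamma\|\;\le\;\varphi_\gamma .$$

For fixed $\Phi$, $\Phi_\triangle$, $m$, and $\omega_C$, the norm in (8) thus tends to $\max_\gamma\varphi_\gamma$ as $N_T\to\infty$.

### 3.2 Comparison with earlier estimates

For $\omega_C=1$, formula (9) reduces to

$$\varphi_\gamma=\frac{|\lambda_\gamma|^m\,|\lambda_\gamma^m-\mu_\gamma|}{1-|\mu_\gamma|},$$

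which is the $N_T$-independent form of the unweighted bound in [4, 5].

For other weights, the basis chosen in (4) matters. Take backward Euler on both levels with $m=2$, and a mode for which the fine step size times the spatial eigenvalue is $-1$. Then $\lambda=1/2$ and $\mu=1/3$. For $\omega_C=4/3$ we get $p=-1/4$ and $q=1/4$, so $\varphi_\gamma=1/24$. In contrast, the largest absolute row and column sums of $E_\gamma$ both tend to

$$\frac1{12}\Big(\frac13+\frac29\sum_{j\ge0}3^{-j}\Big)=\frac1{18}.$$

The estimate $\|E_\gamma\|^2\le\|E_\gamma\|_1\|E_\gamma\|_\infty$, which suffices without a weight, therefore cannot prove Theorem 1.

## 4 Conclusions

For linear time-steppers with a common eigenbasis and coarse eigenvalues in the open unit disk, the weighted two-level bound of [3] follows from the splitting (4), the identity (6), and the triangle inequality. The two coefficients of the splitting also give the value of the bound. A relaxation weight can therefore be assessed directly from (9), with no maximization over frequencies.

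## Appendix A: A Second Weighted Sweep

The appendix of [3] gives a companion bound for FCFCF-relaxation, in which (1) gains a factor $I-\omega_{CC}A_\triangle$. Under the assumptions of Theorem 1, the blocks (2) become $f_\gamma(L)$, where

$$f_\gamma(z)=\frac{(\lambda_\gamma^m-\mu_\gamma)\,z}{1-\mu_\gamma z}\,(1-\omega_C+\omega_C\lambda_\gamma^mz)(1-\omega_{CC}+\omega_{CC}\lambda_\gamma^mz).$$

The splitting (4) is specific to degree one. Identity (6) still recovers the companion bound when combined with the maximum modulus principle and the classical recursion of Schur [13].

Let $L_n$ be the shift of size $n$. We claim that $\|f(L_n)\|\le1$ whenever $f$ is rational, has no poles in the closed unit disk, and satisfies $|f|<1$ on the unit circle. The proof is by induction on $n$.

By the maximum modulus principle, $|f|<1$ on the closed disk. Put

$$c=f(0),\qquad g(z)=\frac{f(z)-c}{z\,(1-\bar cf(z))}.$$

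The singularity at $0$ is removable, and (6) with $w=1$, $y=f(z)$, $\mu=\bar c$ gives $|g|<1$ on the circle. So $g$ satisfies the same hypotheses as $f$.

The matrix $T=L_ng(L_n)$ is zero if $n=1$. Otherwise, it is $g(L_{n-1})$ bordered by a zero first row and a zero last column. In both cases $\|T\|\le1$, in the second by induction. Since

$$f(L_n)=(T+cI)(I+\bar cT)^{-1},$$

identity (6) with $y=Tw$ and $\mu=-\bar c$ proves the claim.

Apply the claim to $f_\gamma/M$ for every $M>\max_{|z|=1}|f_\gamma(z)|$. Taking the maximum over $\gamma$, as in (3), gives

$$\|E^{FCFCF}_{\triangle,\{\omega_C,\omega_{CC}\}}\|_{(\widetilde U\widetilde U^*)^{-1}}\le\max_\gamma\max_{x\in[0,2\pi]}|f_\gamma(e^{ix})|.$$
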